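# A Penalty Decomposition Algorithm That Solves Convex Problems with $N$ Disciplines and $n$ Global Variables in $\tilde O(\sqrt{Nn}\,\log(1/\epsilon))$ Rounds

Claude

*Autonomous unpublished manuscript*

Bilevel decomposition algorithms coordinate several disciplines by asking each one to solve its own problem with a quadratic penalty on the distance to a target. Their convergence rates are usually local or depend on the conditioning of the problem. We propose a randomized algorithm that uses such subproblems, with a matrix in place of the penalty parameter, and whose rate depends only on the dimension. Suppose that $N$ disciplines share $n$ global variables and that their optimal-value functions are closed and convex. Suppose also that a primal-dual solution exists, that a bound on its norm is known, and that subproblems are solved exactly. With high probability, the algorithm reaches accuracy $\epsilon$ relative to that bound in $O(\sqrt{Nn}\,\log(Nn)\log(1/\epsilon))$ rounds of parallel subproblem solves. Up to logarithmic factors, each discipline solves $Nn\log(1/\epsilon)$ subproblems in total. For fixed $N$, the algorithm thus combines the iteration count of an interior-point method with the evaluation count of a cutting-plane method. It needs no barrier function, interior point, smoothness or nondegeneracy.

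**Key words.** Decomposition algorithms, penalty functions, convex programming, parallel complexity, multidisciplinary design optimization (MDO).

## 1 Introduction

In multidisciplinary design optimization (MDO), several groups design one system. Each group has its own code and its own local variables, and the groups interact through a few global variables. When the codes cannot be merged, a master algorithm must find the optimal design from their answers alone. Two costs then matter: how many subproblems are solved, and how many times the master must wait for answers before it can continue.

DeMiguel and Murray [10] proposed Inexact Penalty Decomposition (IPD) for this setting. Each discipline minimizes its objective plus a quadratic penalty on the distance between its copy of the global variables and a target. They proved local superlinear convergence near a nondegenerate minimizer for each fixed, sufficiently large penalty parameter. Their analysis leaves two matters to experiment. One is whether ill-conditioning spoils the method as the penalty parameter is driven to its limit. The other is whether the effort is governed by the number of global variables, as their tests suggest.

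We address both matters for convex problems by changing the way the penalty is chosen. Each discipline receives a penalty matrix and a batch of Gaussian targets. The master adjusts the matrix so that, on average and after a vanishing regularization, the subproblem minimizer moves *half as far as its target* in every direction. We call the resulting method Balanced Penalty Decomposition (BPD).

Let $m=Nn$. Our main result, Theorem 5.2, assumes closed convex optimal-value functions, a known bound on the norm of a primal-dual solution, and exact subproblem solves. It makes two assertions.

1. BPD reaches relative accuracy $\epsilon$, with high probability, in $O(\sqrt m\,\log m\,\log(1/\epsilon))$ rounds. The constant is absolute. It does not depend on the local variables, the constraints, or any condition number.
2. Each discipline solves $\tilde O(m\log(1/\epsilon))$ subproblems in total. Here $\tilde O$ hides factors that are polylogarithmic in $m$, in $\log(1/\epsilon)$, and in the reciprocal of the failure probability.

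Square-root iteration bounds are normally obtained from a self-concordant barrier. We know of no published algorithm that obtains one from the minimizers of penalized subproblems for arbitrary convex disciplines. In our proof, a form of the Gaussian Poincaré inequality takes the place of self-concordance: a nonexpansive map with no linear trend has covariance at most $I/2$. This makes the balancing of the penalty stable.

The paper is organized as follows. Section 2 states the problem, and Section 3 discusses earlier algorithms. Section 4 introduces BPD and analyzes it on the assumption that certain averages are known accurately. Section 5 shows how to estimate these averages cheaply and proves the main theorem. Section 6 discusses the limits of the result.

## 2 Problem Statement

We consider the quasi-separable problem of [10], with $N\ge2$:

$$
\min_{z\in\mathbb R^n,\;y_1,\dots,y_N}\ \sum_{i=1}^N F_i(z,y_i)\qquad\text{s.t.}\quad c_i(z,y_i)\ge0,\quad i=1:N. \tag{1}
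$$

Define $\phi_i(x_i)=\inf\{F_i(x_i,y_i):c_i(x_i,y_i)\ge0\}$, which may be $+\infty$. From now on we stack the $N$ copies of the global variables into a vector $x\in\mathbb R^m$, where $m=Nn$. Let $\phi(x)=\sum_i\phi_i(x_i)$, and let $\mathcal L$ be the subspace of vectors whose $N$ blocks are equal. Then $\mathcal L^\perp$ consists of the vectors whose blocks sum to zero, and (1) amounts to minimizing $\phi$ on $\mathcal L$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms.

**Assumption 2.1** Each $\phi_i$ is proper, closed and convex, and the infimum defining it is attained whenever it is finite.

**Assumption 2.2** There exist $x^*\in\mathcal L$ and $v^*\in\partial\phi(x^*)\cap\mathcal L^\perp$. A number $R>0$ with $|x^*|^2+|v^*|^2\le R^2$ is known.

Assumption 2.1 holds, for instance, if the $F_i$ and $-c_i$ are finite convex functions and each discipline has a nonempty compact feasible set. For differentiable convex data, any KKT point of (1) supplies a pair $(x^*,v^*)$. The blocks of $v^*$ are the multipliers of the consistency constraints in [10, Theorem 4.1]. Neither $x^*$ nor $v^*$ needs to be unique.

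The master has access to discipline $i$ only through the subproblem

$$
\min_{x_i,y_i}\ F_i(x_i,y_i)+\tfrac12(x_i-t_i)^TP_i(x_i-t_i)\qquad\text{s.t.}\quad c_i(x_i,y_i)\ge0. \tag{2}
$$

The master chooses the target $t_i$ and the symmetric positive definite matrix $P_i$, and receives the unique optimal $x_i$. The choice $P_i=2\gamma I$ gives the IPD subproblem. A *round* is a batch of subproblems that are all specified before any of them is solved. We assume exact solves and exact arithmetic.

## 3 Decomposition Algorithms

### 3.1 Earlier Guarantees

*Penalty and splitting methods.* Collaborative optimization [4], IPD [10], progressive hedging [20] and the splitting methods of [17] use subproblems of the form (2). Splitting methods converge sublinearly in general [9]. Under strong convexity and smoothness they converge linearly, at a rate that depends on a condition number and can be improved by choosing the metric [14]. Fast local rates are available under regularity assumptions [10, 22]. In high dimension, a broad class of distributed methods needs $\Omega(1/\epsilon)$ rounds on nonsmooth convex problems [1].

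*Cutting-plane methods.* A method such as Vaidya's [23] can be applied to the IPD master problem. It takes $\tilde O(n\log(1/\epsilon))$ rounds, with one solve per discipline in each. Nemirovski [18] studied how far parallel queries can shorten such a process. For Lipschitz convex functions, Gaussian smoothing [11] and its refinements [5, 6] give about $n^{1/3}\epsilon^{-2/3}$ rounds, which helps only at moderate accuracy.

*Interior-point methods.* Barrier decomposition [26] replaces each discipline by a barrier problem. The universal barrier [19] gives an iteration bound of order $\sqrt m$ per digit, but its derivatives are integrals over convex bodies, which a discipline's solver does not return. The method of [25] needs only gradients, but they must be gradients of a barrier. The distributed interior-point method of [13] applies to explicit linear programs.

### 3.2 Ideas Used Here

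Several ingredients of BPD come from earlier work.

- Fitting response surfaces to batches of subproblem solutions is established practice in MDO [21].
- Our target update is a Peaceman–Rachford step [17] applied to averaged responses.
- For bound constraints, the averaging reduces to a smoothing of the Chen–Mangasarian type [7].
- The hyperbolic cosine potential and the dyadic schedule are adapted from robust interior-point methods [8, 15, 16].
- Estimating differences at common sample points is a standard way to reduce variance [12].

The new ingredients are the balance condition and the proof that it can be maintained for every convex discipline.

## 4 Balanced Penalty Decomposition

Section 4.1 defines the states of the master and the subproblems attached to them. Section 4.2 states the algorithm. Section 4.3 shows that an iteration preserves balance, and Section 4.4 derives the convergence rate. The Gaussian facts that we use are collected in Appendix A.

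### 4.1 Problem Formulation

A *state* is a quadruple $(z,\lambda,S,\tau)$. Here $z\in\mathcal L$, $\lambda\in\mathcal L^\perp$, $\tau\in(0,1]$, and $S$ is an invertible block diagonal matrix with one block per discipline. We set

$$\sigma=R\sqrt{\tau/m}.$$

A *pair* is a vector $\zeta=(x,v)$ with $v\in\partial\phi(x)$. A state assigns to each pair the coordinates

$$
\xi=\frac{S^{-1}(x+\tau v-z)}{\sigma},\qquad \eta=\frac{S^T(v+\tau x-\lambda)}{\sigma},\qquad w=\xi+\eta,\qquad a=\xi-\eta. \tag{3}
$$

The terms $\tau v$ and $\tau x$ regularize the problem, and $\tau$ will be driven to zero.

**Lemma 4.1** *Fix a state. For each $w\in\mathbb R^m$ there is exactly one pair $\zeta(w)$ with coordinate $w$, and it can be found by solving one subproblem (2) per discipline. Let $a(w)$ be its coordinate $a$. Then, for all $w,w'$,*

$$
\tau|\zeta(w)-\zeta(w')|^2\le\frac{\sigma^2}{4}\Big(|w-w'|^2-|a(w)-a(w')|^2\Big). \tag{4}
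$$

*In particular, the map $a$ is nonexpansive. It is also a gradient, and its $i$th block depends only on $w_i$.*

**Proof:** Let $\Gamma=(SS^T)^{-1}$. Multiplying the equation $\xi+\eta=w$ by $\sigma S^{-T}$ gives

$$(\Gamma+\tau I)x+(I+\tau\Gamma)v=\Gamma z+\lambda+\sigma S^{-T}w .$$

This is equivalent to $v=P(t-x)$, where

$$
P=(I+\tau\Gamma)^{-1}(\Gamma+\tau I),\qquad t=(\Gamma+\tau I)^{-1}(\Gamma z+\lambda+\sigma S^{-T}w). \tag{5}
$$

The matrix $P$ is symmetric and block diagonal, with eigenvalues in $[\tau,1/\tau]$. The inclusion $P(t-x)\in\partial\phi(x)$ is the optimality condition of the subproblems (2). This proves existence, uniqueness and the block structure.

For the difference of two pairs, monotonicity of $\partial\phi$ gives

$$
\frac{\sigma^2}{4}\big(|\Delta w|^2-|\Delta a|^2\big)=\sigma^2\langle\Delta\xi,\Delta\eta\rangle=\langle\Delta x+\tau\Delta v,\ \Delta v+\tau\Delta x\rangle\ge\tau|\Delta\zeta|^2 ,
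$$

which is (4).

Finally, let $F^*(t)$ be the sum of the optimal values of (2). It is a Moreau envelope, so $v=\nabla F^*(t)$. Write $t=t^0+Bw$ with $B=\sigma(\Gamma+\tau I)^{-1}S^{-T}$. Since $x+\tau v=t-(1-\tau^2)(\Gamma+\tau I)^{-1}v$, we have

$$
\xi=\frac{S^{-1}(t^0-z)}{\sigma}+S^{-1}(\Gamma+\tau I)^{-1}S^{-T}w-\frac{1-\tau^2}{\sigma^2}B^T\nabla F^*(t^0+Bw).
$$

Each term is a gradient with respect to $w$, and hence so is $a=2\xi-w$. ∎

We call $a$ the *response* of the state. Let $g$ be a standard Gaussian vector in $\mathbb R^m$, and write $\|f\|_G=(\mathbb E|f(g)|^2)^{1/2}$. The least-squares affine fit to the response is $b+Aw$, where

$$b=\mathbb E\,a(g),\qquad A=\mathbb E\,[a(g)g^T].$$

The matrix $A$ is block diagonal, and it is symmetric by Lemma A.1. Since $\xi=(w+a)/2$, the condition $A=0$ says that $\xi$ follows half of $w$ on average. The condition $b=0$ says that $\mathbb E(x+\tau v)=z$ and $\mathbb E(v+\tau x)=\lambda$, so that the disciplines agree on average.

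### 4.2 Algorithm Statement

Given $\epsilon\in(0,1/2]$, we fix

$$
\beta=10^{-3},\quad \kappa=\frac{8\ln(6m)}{\beta},\quad h=\frac1{50\kappa},\quad \delta=\frac{\beta h}{40\sqrt m},\quad K=\Big\lceil\frac2\delta\ln\frac{144}{\epsilon}\Big\rceil. \tag{6}
$$

Note that $h\le\beta/400$ and $K=O(\sqrt m\,\log m\,\log(1/\epsilon))$.

The algorithm is given in Figure 1. It uses estimates $\hat b$ of $b$ and symmetric block diagonal estimates $\hat A$ of $A$. We call them *accurate* if $|\hat b-b|\le\beta h/4$ and $\|\hat A-A\|\le\beta h/4$, respectively. Section 5 explains how to compute them.

> **Initialization:** Set $z=\lambda=0$, $S=I$ and $\tau=1$.
>
> **repeat** $K$ times
>
> 1. **Penalty update:** Obtain $\hat A$ for the current state and let $\hat H=\sinh(\kappa\hat A)$. Set $D=h\hat H/\|\hat H\|_F$, or $D=0$ if $\hat H=0$. Set $S:=S\exp(D)$ and $\tau:=(1-\delta)\tau$, and update $\sigma$.
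> 2. **Target update:** Obtain $\hat b$ for the new state. Write $\hat b=p-q$ with $p\in S^{-1}\mathcal L$ and $q\in S^T\mathcal L^\perp$. Set $z:=z+\sigma Sp$ and $\lambda:=\lambda+\sigma S^{-T}q$.
>
> **end**
>
> **Final round:** Solve (2) with $P=I$ and $t=z+\lambda$. Return $z$ and the minimizers.

*Figure 1: Balanced penalty decomposition*

The subspaces $S^{-1}\mathcal L$ and $S^T\mathcal L^\perp$ are orthogonal complements, so Step 2 is well defined.

### 4.3 Preservation of Balance

**Definition 4.2** Let $\Psi(A)=\operatorname{tr}\cosh(\kappa A)$. A state is *balanced* if $|b|\le\beta h$ and $\Psi(A)\le3m$.

In the initial state $\xi=\eta$ for every pair. Its response is therefore zero, and it is balanced. In any balanced state we have $e^{\kappa\|A\|}\le6m$. Together with Lemma A.1, this gives

$$
\|A\|\le\beta/8,\qquad \operatorname{Cov}(a(g))\preceq\mathbb E[a(g)a(g)^T]\preceq0.51\,I. \tag{7}
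$$

We first derive bounds that hold in every balanced state. We then follow the response through the two steps of an iteration.

#### 4.3.1 Bounds in a balanced state

**Lemma 4.3** *In a balanced state, every $w\in\mathbb R^m$ satisfies*

$$|a(w)|\le|w|+\sqrt m+\tfrac1{20},\qquad |w|^2-|a(w)|^2\ge\tfrac12|w|-2m .$$

**Proof:** We use only $|b|\le1/20$ and $\|A\|\le1/10$. The first bound follows from $|a(w)-b|\le\mathbb E|w-g|$.

For the second, choose $u$ with $|u|=1/2$ and $\langle u,w\rangle=|w|/2$, and let $\bar a=\mathbb E\,a(g+u)$. Lemma A.1 gives $|\bar a|\le\frac1{20}+\frac1{20}+\frac3{20}=\frac14$. By Jensen's inequality and nonexpansiveness,

$$|a(w)|^2-\tfrac12|a(w)|\le|a(w)-\bar a|^2\le\mathbb E|w-u-g|^2=|w|^2-|w|+\tfrac14+m .$$

Inserting the first bound, we obtain

$$|w|^2-|a(w)|^2\ge\tfrac12|w|-m-\tfrac12\sqrt m-0.275\ge\tfrac12|w|-2m.\qquad∎$$

Let $\zeta^*=(x^*,v^*)$.

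**Lemma 4.4** *In a balanced state,*

$$\|S\|,\ \|S^{-1}\|\le\frac{2}{\sqrt\tau},\qquad \|\zeta\|_G\le4R,\qquad |(z,\lambda)-\zeta^*|\le7.1R .$$

**Proof:** By (4), the map $w\mapsto x+\tau v=z+\sigma S\xi$ has Lipschitz constant at most $\sigma/\sqrt{2\tau}$. Moreover, $\mathbb E[(x+\tau v)g^T]=\sigma S(I+A)/2$. Lemma A.1 gives $\|S(I+A)\|\le\sqrt{2/\tau}$, and hence $\|S\|\le2/\sqrt\tau$. The same argument, applied to $v+\tau x=\lambda+\sigma S^{-T}\eta$, bounds $\|S^{-1}\|$.

Let $Y=\|\zeta-\zeta^*\|_G$ and $Z=|(z,\lambda)-\zeta^*|$. Taking expectations in (3) gives

$$(z,\lambda)=\mathbb E\,(x+\tau v,\ v+\tau x)-\tfrac\sigma2\,(Sb,\,-S^{-T}b).$$

The first term is within $2Y+R$ of $\zeta^*$. The second has norm at most $\sqrt2\,|b|R/\sqrt m\le0.1R$. Thus

$$Z\le2Y+1.1R. \tag{8}$$

Let $w^*,a^*$ be the coordinates of the pair $\zeta^*$, and let $Q=|w^*|^2-|a^*|^2$. By orthogonality of $\mathcal L$ and $\mathcal L^\perp$,

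$$
\frac{\sigma^2}4Q=\langle x^*-z+\tau v^*,\ v^*-\lambda+\tau x^*\rangle=\tau\langle\zeta^*-(z,\lambda),\ \zeta^*\rangle\le\tau RZ .
$$

Lemma 4.3 gives $|w^*|\le2Q+4m$, and then $|a^*|\le2Q+5.05m$. By (4) and Jensen's inequality,

$$
\tau Y^2\le\frac{\sigma^2}4\big(m+|w^*|^2-|a^*-b|^2\big)\le\frac{\sigma^2}4\big(m+Q+0.1|a^*|\big)\le\frac{\sigma^2}4\big(1.2Q+1.505m\big).
$$

Using $\sigma^2m=\tau R^2$ and (8), we find

$$Y^2\le1.2RZ+0.38R^2\le2.4RY+1.7R^2 .$$

Therefore $Y\le3R$, and the last two bounds follow. ∎

#### 4.3.2 The penalty update

In the rest of Section 4.3, an iteration starts from a balanced state with response $a$ and coefficients $b,A$. A superscript $\circ$ refers to the state after Step 1, and a superscript $+$ to the state after Step 2.

**Lemma 4.5** *There are functions $r_1,r_2$ with $\|r_1\|_G,\|r_2\|_G\le\beta h$ such that*

$$a^\circ\big(g-Da(g)+r_1(g)\big)=a(g)-Dg+r_2(g). \tag{9}$$

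*Consequently $\|a^\circ-a\|_G\le1.8h$.*

**Proof:** We express the pair $(x,v)=\zeta(g)$ in the new coordinates. By (3),

$$
\xi^\circ=\frac{\exp(-D)}{\sqrt{1-\delta}}\Big(\xi-\frac{\delta\tau}\sigma S^{-1}v\Big),\qquad
\eta^\circ=\frac{\exp(D)}{\sqrt{1-\delta}}\Big(\eta-\frac{\delta\tau}\sigma S^Tx\Big).
$$

By Lemma 4.4, each of the two subtracted terms has $G$-norm at most $8\delta\sqrt m$. Since $\xi=(g+a)/2$, (7) gives $\mathbb E[\xi\xi^T]\preceq I$. Using $(1-\delta)^{-1/2}\le1+\delta$ and $\|D\|_F\le h$, we obtain

$$\|\xi^\circ-\exp(-D)\xi\|_G\le e^h\big(\delta\sqrt m+8(1+\delta)\delta\sqrt m\big)\le10\delta\sqrt m$$

and

$$\|(\exp(-D)-I+D)\xi\|_G\le\|\exp(-D)-I+D\|_F\le h^2 .$$

Hence $\|\xi^\circ-(I-D)\xi\|_G\le10\delta\sqrt m+h^2\le\beta h/2$. In the same way, $\|\eta^\circ-(I+D)\eta\|_G\le\beta h/2$. Adding and subtracting these two approximations gives (9).

Since $a^\circ$ is nonexpansive, (9) and (7) imply

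$$\|a^\circ-a\|_G\le\|Da\|_G+\|Dg\|_G+2\beta h\le(\sqrt{0.51}+1+2\beta)h\le1.8h.\qquad∎$$

#### 4.3.3 The target update

**Lemma 4.6** *If the estimate $\hat b$ of $b^\circ$ is accurate, then $|\hat b|\le2h$, $|b^+|\le\beta h$ and $\|a^+-a^\circ\|_G\le4h$.*

**Proof:** By Lemma 4.5, $|\hat b|\le\beta h+1.8h+\beta h/4\le2h$, and $\|A^\circ\|\le\beta/8+2h$.

Step 2 subtracts $p$ from $\xi$ and $q$ from $\eta$. Let $u=p+q$. Because $p\perp q$,

$$a^+(w)=a^\circ(w+u)-\hat b,\qquad |u|=|\hat b|. \tag{10}$$

This gives $\|a^+-a^\circ\|_G\le4h$. By Lemma A.1,

$$|b^+|\le|b^\circ-\hat b|+\|A^\circ\|\,|u|+0.6|u|^2\le\tfrac12\beta h+6.4h^2\le\beta h.\qquad∎$$

The next lemma is the central step. The penalty update is meant to subtract $D$ from $A$, but it also moves the sampled pairs, and so does the target update. We show that the combined side effect is smaller than the step length $h$.

**Lemma 4.7** *If $\hat b$ is accurate, then $A^+=A-D+W$ with $\|W\|_F\le\frac34h$.*

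**Proof:** Define

$$f(g)=a^+(g)-a^+\big(g-u-Da(g)+r_1(g)\big).$$

By (9) and (10),

$$a^+(g)=a(g)-Dg-\hat b+r_2(g)+f(g). \tag{11}$$

We bound the second moment of $f$ from above and its mean from below.

Since $a^+$ is nonexpansive,

$$\|f\|_G\le\|u+D(a-b)\|_G+|Db|+\|r_1\|_G\le\big(|u|^2+0.51h^2\big)^{1/2}+2\beta h .$$

Here we used (7) and the fact that $a-b$ has mean zero. As $|u|\le2h$, it follows that

$$\|f\|_G^2\le|u|^2+(0.51+9\beta)h^2 .$$

Taking expectations in (11) gives $\mathbb Ef=\hat b+b^+-b-\mathbb Er_2$. By Lemma 4.6, $|\mathbb Ef-\hat b|\le3\beta h$. Since $|\hat b|=|u|\le2h$,

$$|\mathbb Ef|^2\ge|u|^2-12\beta h^2 .$$

The terms $|u|^2$ cancel when we subtract, and so

$$\|f-\mathbb Ef\|_G^2\le(0.51+21\beta)h^2\le(0.73h)^2 .$$

By (11), $W=\mathbb E[(f+r_2)g^T]$. Inequality (13) in the Appendix now gives $\|W\|_F\le0.73h+\beta h\le\frac34h$. ∎

#### 4.3.4 Summary

**Theorem 4.8** *If an iteration starts from a balanced state and uses accurate estimates, then it ends in a balanced state.*

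**Proof:** By Lemma 4.6, it remains to show that $\Psi(A^+)\le3m$. Lemma 4.7 gives $\|A^+-A\|_F\le2h$.

If $\Psi(A)\le2m$, then Weyl's inequality gives $\Psi(A^+)\le e^{2\kappa h}\Psi(A)\le3m$.

Suppose instead that $\Psi(A)>2m$, and let $H=\sinh(\kappa A)$. For real $s$ we have $\cosh s\le1+|\sinh s|$ and $e^{|s|}\le1+2|\sinh s|$. Therefore

$$\|H\|_F\ge\sqrt m,\qquad \|\exp(\pm\kappa A)\|_F\le\sqrt m+2\|H\|_F\le3\|H\|_F .$$

We first compare $\hat H$ with $H$. For symmetric matrices $X,X'$,

$$\exp(X)-\exp(X')=\int_0^1\exp(sX)\,(X-X')\,\exp((1-s)X')\,ds .$$

By Hölder's inequality for Schatten norms, the integrand has Frobenius norm at most $\|X-X'\|\,\|\exp X\|_F^s\,\|\exp X'\|_F^{1-s}$. By Weyl's inequality, this is at most $\|X-X'\|\,e^{\|X-X'\|}\|\exp X\|_F$.

Take $X=\pm\kappa A$ and $X'=\pm\kappa\hat A$. Since $\kappa\|\hat A-A\|\le\beta/200$, we obtain $\|\hat H-H\|_F\le0.01\|H\|_F$. Hence

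$$\langle H,D\rangle\ge h\big(\|\hat H\|_F-\|\hat H-H\|_F\big)\ge0.98h\|H\|_F .$$

Next, the second derivative of $\operatorname{tr}\exp$ at $X$ in a symmetric direction $U$ is

$$\int_0^1\operatorname{tr}\big(U\exp(sX)\,U\exp((1-s)X)\big)\,ds\le e^{\|X\|}\|U\|_F^2 .$$

The second-order Taylor remainder of $\Psi$ between $A$ and $A^+$ is therefore at most

$$2\kappa^2h^2e^{2\kappa h}e^{\kappa\|A\|}\le7\kappa^2h^2\|H\|_F .$$

Since $\nabla\Psi(A)=\kappa H$ and $\kappa h=1/50$, Lemma 4.7 gives

$$\Psi(A^+)-\Psi(A)\le\kappa h\|H\|_F\,(-0.98+0.75+0.14)<0.\qquad∎$$

### 4.4 Global Convergence

**Theorem 4.9** *Let Assumptions 2.1 and 2.2 hold, and suppose that all estimates are accurate. Then the points $(x_i,y_i)$ returned by BPD satisfy $c_i(x_i,y_i)\ge0$, the returned vector $z$ lies in $\mathcal L$, and*

$$|x-z|\le\epsilon R,\qquad \Big|\sum_{i=1}^NF_i(x_i,y_i)-\phi(x^*)\Big|\le\epsilon R^2. \tag{12}$$

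**Proof:** By Theorem 4.8 the last state is balanced, and by (6) it has $\sqrt\tau\le\epsilon/144$. The final round produces a pair $\zeta=(x,v)$ with $x+v=z+\lambda$ and $\sum_iF_i(x_i,y_i)=\phi(x)$. Let $d=x-z=\lambda-v$.

By monotonicity, orthogonality and Lemma 4.4,

$$|\zeta-\zeta^*|\le|x+v-x^*-v^*|=|(z,\lambda)-\zeta^*|\le7.1R .$$

Thus $|\zeta|\le8.1R$. Applying Lemma 4.3 to the coordinates of $\zeta$ gives

$$
\tfrac14\Big(\tau^2|x+v|^2-|2d-\tau(x-v)|^2\Big)=\langle d+\tau v,\ -d+\tau x\rangle\ge-\tfrac12m\sigma^2=-\tfrac12\tau R^2 .
$$

Consequently,

$$|d|\le\tfrac\tau2\big(|x-v|+|x+v|\big)+R\sqrt{\tau/2}\le\tau|\zeta|+R\sqrt{\tau/2}\le9R\sqrt\tau\le\epsilon R/16 .$$

The subgradient inequalities at $x^*$ and at $x$ give

$$\phi(x)-\phi(x^*)\ge\langle v^*,x-x^*\rangle=\langle v^*,d\rangle\ge-R|d|,$$

$$\phi(x)-\phi(x^*)\le\langle v,x-x^*\rangle=\langle v,d\rangle-\langle d,z-x^*\rangle\le16R|d| .$$

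This proves (12). ∎

## 5 Estimating the Response

Estimating $b$ by a plain sample mean can take order $m$ evaluations in every round. We reduce this to order $\sqrt m$ on average, up to logarithms, by estimating differences between responses. The matrix part of a small difference is close to a matrix of low rank, and few samples are needed to find it.

### 5.1 Estimating a Difference

**Lemma 5.1** *Let $f:\mathbb R^m\to\mathbb R^m$ be $2$-Lipschitz, with $|\mathbb Ef|\le1$ and $\|f\|_G^2\le\nu$, where $\nu\ge1$. Suppose that $M=\mathbb E[f(g)g^T]$ is symmetric, and let $\omega,\alpha\in(0,1/2]$. From the values of $f$ at*

$$O\big(\omega^{-6}(\nu+\ln(1/\alpha))\big)$$

*independent standard Gaussian points, one can compute a vector $\hat\mu$ and a symmetric matrix $\hat M$ such that $|\hat\mu-\mathbb Ef|\le\omega$ and $\|\hat M-M\|\le\omega$ with probability at least $1-\alpha$.*

**Proof:** Let $C$ be a sufficiently large absolute constant. Set $r=\lceil C\omega^{-4}(\nu+\ln(1/\alpha))\rceil$ and $s=\lceil C\omega^{-2}r\rceil$, and draw $g_1,\dots,g_{r+s}$. Let $\Pi$ be the orthogonal projector onto the span of $f(g_1),\dots,f(g_r)$. Define

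$$\hat\mu=\frac1s\sum_{j>r}f(g_j),\qquad \tilde M=\Pi\Big(\frac1s\sum_{j>r}f(g_j)g_j^T\Big)\Pi,\qquad \hat M=\tfrac12(\tilde M+\tilde M^T).$$

First we show that $M$ is close to $\Pi M\Pi$. Consider

$$T=\sup_{|\theta|\le1}\Big(\mathbb E|\langle\theta,f(g)\rangle|-\frac1r\sum_{j\le r}|\langle\theta,f(g_j)\rangle|\Big).$$

Symmetrization and contraction give $\mathbb ET\le2\sqrt{\nu/r}$. Moreover, $T$ is a $(2/\sqrt r)$-Lipschitz function of $(g_1,\dots,g_r)$. By Gaussian concentration, $T\le\omega^2/64$ with probability at least $1-\alpha/3$.

On this event, let $\theta,\theta'$ be unit vectors with $\Pi\theta=0$, and let $\psi=\langle\theta,f(g)\rangle$. Then $\mathbb E|\psi|\le\omega^2/64$, and $\mathbb E\psi^2\le5$ by Lemma A.1. Two applications of the Cauchy–Schwarz inequality give

$$|\theta^TM\theta'|\le(\mathbb E|\psi|)^{1/2}\big(\mathbb E\psi^2\cdot\mathbb E\langle\theta',g\rangle^4\big)^{1/4}\le15^{1/4}\,\omega/8\le\omega/4 .$$

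Thus $\|(I-\Pi)M\|\le\omega/4$. Because $M$ is symmetric, $\|M-\Pi M\Pi\|\le\omega/2$.

Next, condition on $\Pi$. For unit vectors $\theta,\theta'$, the variables $\langle\theta,f(g)\rangle$ and $\langle\theta',g\rangle$ have sub-Gaussian norms bounded by an absolute constant. For $\theta,\theta'$ in the range of $\Pi$, Bernstein's inequality therefore gives

$$\Pr\big(|\theta^T(\tilde M-M)\theta'|>\omega/4\big)\le2\exp(-cs\omega^2).$$

The range has dimension at most $r$. A union bound over the at most $81^r$ pairs from a $1/4$-net of its unit sphere shows that $\|\tilde M-\Pi M\Pi\|\le\omega/2$ with probability at least $1-\alpha/3$. On both events $\|\tilde M-M\|\le\omega$, and symmetrizing does not increase this error.

Finally, $|\hat\mu-\mathbb Ef|$ has mean at most $\sqrt{\nu/s}$ and is a $(2/\sqrt s)$-Lipschitz function of the samples. It is therefore at most $\omega$ with probability at least $1-\alpha/3$. ∎

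### 5.2 The Sampling Schedule

Number the states of BPD by $k=0,1,\dots,2K$, with a new state after every Step 1 and every Step 2. Let $a_k$ be the response of state $k$, and recall that $a_0=0$.

For $k\ge1$, let $2^j$ be the largest power of two that divides $k$. Define

$$
k^-=\begin{cases}k-2^j&\text{if }2^j<\sqrt m,\\ 0&\text{otherwise,}\end{cases}\qquad\quad \nu_k=\min\{4^j,m\}.
$$

Each application of $k\mapsto k^-$ either increases $j$ or gives $0$. Repeated application therefore reaches $0$ in at most $\ell=\lceil\log_2m\rceil+1$ steps.

Fix a failure probability $\alpha\in(0,1/2]$, and set $\hat b_0=0$ and $\hat A_0=0$. On reaching a state $k$ with $1\le k<2K$, the master applies the procedure of Lemma 5.1 with

$$f=a_k-a_{k^-},\qquad \nu=\nu_k,\qquad \omega=\frac{\beta h}{4\ell},$$

and failure probability $\alpha/(2K)$. It sets $\hat b_k=\hat b_{k^-}+\hat\mu$, and obtains $\hat A_k$ by adding the block diagonal part of $\hat M$ to $\hat A_{k^-}$.

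By Lemma 4.1, one value of $f$ costs at most two subproblems per discipline. All the sample points are drawn in advance, so this takes one round.

### 5.3 Summary

**Theorem 5.2** *Let Assumptions 2.1 and 2.2 hold, let $m=Nn$, and let $\epsilon,\alpha\in(0,1/2]$. Run BPD with the schedule of Section 5.2 and exact subproblem solves. Then:*

1. *With probability at least $1-\alpha$, the returned points are feasible for their disciplines and satisfy (12).*
2. *The number of rounds is*
$$2K=O\big(\sqrt m\,\log m\,\log(1/\epsilon)\big).$$
3. *The total number of subproblems solved by each discipline is*
$$O\Big(\big(m+\sqrt m\,\log(K/\alpha)\big)\,\log^{13}m\;\log(1/\epsilon)\Big).$$

*The implied constants are absolute.*

**Proof:** Call round $k$ successful if both of its errors, as defined in Lemma 5.1, are at most $\omega$. Condition on the rounds before $k$, and suppose that all of them were successful.

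Taking the block diagonal part of a matrix does not increase its spectral norm. Every estimate used to reach state $k$ thus has error at most $\ell\omega=\beta h/4$, and is accurate. By Theorem 4.8, all even-numbered states up to $k$ are balanced. Lemmas 4.5 and 4.6, together with (7), then give

$$\|a_i-a_{i-1}\|_G\le1,\qquad \|a_i\|_G\le\sqrt m,\qquad |\mathbb Ea_i|\le\tfrac12\qquad(1\le i\le k).$$

Hence $f=a_k-a_{k^-}$ satisfies $\|f\|_G^2\le\nu_k$ and $|\mathbb Ef|\le1$. By Lemma 4.1 it is a $2$-Lipschitz gradient, so Lemma 5.1 applies. The samples of round $k$ are fresh, and the round fails with conditional probability at most $\alpha/(2K)$. A union bound and Theorem 4.9 prove Part 1.

Part 2 holds because there are $2K-1$ sampling rounds and one final round.

For Part 3, note that at most $2K/2^j$ of the indices $k$ are divisible by $2^j$. Therefore

$$\sum_k\nu_k\le\sum_{2^j<\sqrt m}\frac{2K}{2^j}\,4^j+\frac{2K}{\sqrt m}\,m\le6K\sqrt m .$$

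By Lemma 5.1, each discipline solves $O\big(\omega^{-6}K(\sqrt m+\log(K/\alpha))\big)$ subproblems. Since $1/\omega=O(\log^2m)$, Part 3 follows. ∎

The case $F_i=0$ is the consistency problem that underlies collaborative optimization.

**Corollary 5.3** *Let $N\ge2$ closed convex sets in $\mathbb R^n$ have a common point in the unit ball. With probability at least $1-\alpha$, BPD finds a point within distance $\epsilon$ of every set in $O(\sqrt{Nn}\,\log(Nn)\log(N/\epsilon))$ rounds of exact projections onto the individual sets, in norms of the form $(x^TPx)^{1/2}$.*

**Proof:** Let the $\phi_i$ be the indicator functions of the sets. Apply Theorem 5.2 with $v^*=0$, $R=\sqrt N$ and accuracy $\epsilon/\sqrt N$. ∎

The corollary allows the sets to be tangent and their intersection to have empty interior.

## 6 Conclusion

On convex problems with a primal-dual solution, quadratic penalty subproblems suffice to obtain the iteration count of an interior-point method. The penalty matrices may become ill-conditioned, but with exact solves this has no effect on the rate. The coordination effort is bounded independently of the local variables, in line with what DeMiguel and Murray observed for their own algorithms. For a fixed number of disciplines, BPD solves about as many subproblems as a cutting-plane method, and its bound on the number of rounds is smaller by a factor of about $\sqrt n$.

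The result has several limits. It does not cover the nonconvex problems treated locally in [10], and we have not analyzed inexact solves. The bounds grow with $N$, so the advantage in rounds over cutting-plane methods is lost once $N$ is comparable to $n$. We prove no lower bound. Finally, the constants in (6) and the logarithmic factors were chosen to simplify the proofs and are far too conservative for computation. We make no claim about numerical performance.

## A Gaussian Estimates

The coordinates of $g$ are orthonormal random variables with mean zero. For any square-integrable map $f$, Bessel's inequality therefore gives

$$\|\mathbb E[f(g)g^T]\|_F\le\|f-\mathbb Ef\|_G\le\|f\|_G. \tag{13}$$

**Lemma A.1** *Let $a:\mathbb R^m\to\mathbb R^m$ be nonexpansive, and let $b=\mathbb E\,a(g)$ and $A=\mathbb E[a(g)g^T]$. Then:*

1. *$\|A\|\le1$ and $\operatorname{Cov}(a(g))\preceq\frac12(I+AA^T)$.*
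2. *$|\mathbb E\,a(g+u)-b-Au|\le0.6|u|^2$ whenever $|u|\le1$.*
3. *If $a$ is a gradient, then $A$ is symmetric.*

**Proof:** Fix a unit vector $\theta$, and expand $\psi=\langle\theta,a\rangle$ into its Hermite components $\psi_k$ of degree $k$. We have $\|\psi_1\|_G=|A^T\theta|$. By a standard identity [2],

$$\sum_{k\ge1}k\|\psi_k\|_G^2=\mathbb E|\nabla\psi|^2\le1 .$$

Hence $|A^T\theta|\le1$ and $\sum_{k\ge2}\|\psi_k\|_G^2\le\frac12(1-|A^T\theta|^2)$. This proves Part 1.

For Part 2, let $\rho(g)=\exp(\langle u,g\rangle-|u|^2/2)-1-\langle u,g\rangle$. Then

$$\langle\theta,\ \mathbb E\,a(g+u)-b-Au\rangle=\mathbb E[\psi\rho].$$

The function $\rho$ is orthogonal to all affine functions, and $\|\rho\|_G^2=e^{|u|^2}-1-|u|^2\le0.72|u|^4$. Thus $|\mathbb E[\psi\rho]|\le\sqrt{0.72/2}\,|u|^2=0.6|u|^2$.

For Part 3, if $a=\nabla\chi$, then integration by parts gives $A=\mathbb E[\chi(g)(gg^T-I)]$, which is symmetric. ∎

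Section 5 also uses the following standard results [3, 24].

- *Gaussian concentration.* If $\psi$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\Pr(\psi\ge\mathbb E\psi+t)\le\exp(-t^2/(2L^2))$ for $t\ge0$.
- *Symmetrization and contraction.* If $X,X_1,\dots,X_r$ are independent and identically distributed random vectors, then
$$\mathbb E\sup_{|\theta|\le1}\Big(\mathbb E|\langle\theta,X\rangle|-\frac1r\sum_j|\langle\theta,X_j\rangle|\Big)\le2\big(\mathbb E|X|^2/r\big)^{1/2}.$$
- *Bernstein's inequality.* Consider a product of two random variables whose sub-Gaussian norms are bounded by an absolute constant. For $t\in(0,1]$, the average of $s$ independent copies differs from its mean by more than $t$ with probability at most $2\exp(-cst^2)$, where $c>0$ is absolute.
- *Nets.* The unit sphere of $\mathbb R^r$ has a $1/4$-net with at most $9^r$ points. For every $r\times r$ matrix $U$, the norm $\|U\|$ is at most twice the maximum of $|\theta^TU\theta'|$ over pairs of points of the net.
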